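# The Price of an Unknown Decay: Learning Prediction Suffix Trees beyond Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin-based algorithms for prediction suffix trees (PST) demote long contexts by a decay that is fixed before any data is seen. We ask what it costs to compete with the best decay in hindsight, when each branch of the tree may have its own. We give a parameter-free online algorithm that competes with all decays at once. Against a tree of depth $D$, the complexity term in its mistake bound grows by a factor of $O(\log D)$, or $O(\log\log D)$ for monotone decays. Both factors are optimal, and for the regret we also find the sharp constant. We then show that every kernel pays a factor of $\Omega(D)$. Changing the algorithm does not help: if a kernel separates every pair of sibling contexts with some margin, then every online algorithm makes $\Omega(D)$ mistakes on some data having that margin. The proof rests on a general inequality between mistake bounds and metric entropy in Hilbert space.

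## 1 Introduction

Prediction suffix trees predict the next symbol of a sequence from a variable number of recent symbols [18, 16, 10]. Dekel, Shalev-Shwartz and Singer [7, 8] recast them as large-margin predictors and removed the need to bound their depth in advance. One prior assumption remains in [7]: a context of length $i$ is multiplied by $2^{-i/2}$. Later margin-based methods also fix their weights beforehand, using geometric weights [11], a sequence of depth penalties [9], or Poisson weights [13]. The choice matters. A rule that distinguishes two sibling contexts of length $D$ has complexity of order $2^D$ under the weights of [7], and complexity $2$ under weights made for it. In this paper we determine the price of not knowing the right weights.

We work in the setting of [7]. There is an input stream $\mathbf{x}_1,\mathbf{x}_2,\ldots$ with $\|\mathbf{x}_t\|\le1$, and an output stream $y_1,y_2,\ldots$ over $\mathcal Y=\{-1,+1\}$. On round $t$ the learner sees $\mathbf{x}_t$, predicts $y_t$, and is then told its value. Strings are written with the most recent symbol last, so the children of a node $\mathbf s$ are $+\mathbf s$ and $-\mathbf s$. Let $S_t$ be the set of nonempty suffixes of $y_1\cdots y_{t-1}$.

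A *decay* is a nonnegative function $\lambda$ on nonempty strings whose sum over the suffixes of any string is at most $1$. It is *monotone* if it never increases from a node to a child. A hypothesis is a triplet $h=(\mathbf w,\lambda,g)$, and its score on round $t$ is

$$h(t)=\mathbf w\cdot\mathbf x_t+\sum_{\mathbf s\in S_t}\sqrt{\lambda(\mathbf s)}\;g(\mathbf s).\tag{1}$$

We take $g$ to vanish wherever $\lambda$ does, and write $\|g\|^2=\sum_{\mathbf s}g(\mathbf s)^2$. The depth of $h$ is the largest length of a string in the support of $g$, and may be infinite. The hinge loss of a competitor $h^\star$ is $\ell^\star_t=\max\{0,1-y_th^\star(t)\}$.

The hypotheses of [7] have $\lambda(\mathbf s)=2^{-|\mathbf s|}$. A classical context tree has $\lambda=1$ on its leaves and $\lambda=0$ elsewhere. For any *known* decay, the first theorem of [7] carries over and gives $O(\|\mathbf w^\star\|^2+\|g^\star\|^2+\sum_t(\ell_t^\star)^2)$ mistakes. By the *price* of an unknown decay we mean the extra factor on $\|g^\star\|^2$.

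Several general tools bear on this question. Mixtures over prunings [18, 10] compete with classical context trees, but do not cover additive scores such as Eq. (1). Standard bounds for learning a kernel [6] pay the logarithm of the number of base kernels. Here there is one for every antichain of the tree, so that logarithm is exponential in $D$. The closest tools are coordinate-wise parameter-free learners [12, 19] and AdaNormalHedge [15]. Placing such a learner at each node leaves the number of rounds or nodes, or in refined versions the size of the competitor's coefficients, inside the logarithm. Our potential is a homogeneous variant of the NormalHedge potential [5, 15], and leaves only the depth.

In Sec. 2 we present an algorithm with price $O(\log D)$, together with a self-bounded version of it. In Sec. 3 we prove matching lower bounds. In Sec. 4 we show that the price for kernel methods is $\Theta(D)$. Earlier limits on kernels concern the dimension or the margin of an embedding [1]. Thm. 7 instead bounds the number of mistakes that any algorithm can guarantee from that margin. To our knowledge neither the question nor these answers have appeared before.

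## 2 Learning PSTs of Unknown Decay

The algorithm stores two integers at each node. The first, $N(\mathbf s)$, counts the updates in which $\mathbf s$ took part. The second, $G(\mathbf s)$, is the sum of the symbols $y_t$ on those updates. For $0<a<1/2$ define

$$\Psi(G,N)=N\exp(aG^2/N),\qquad V(G,N)=\tfrac12\big(\Psi(G+1,N+1)-\Psi(G-1,N+1)\big),$$

with $\Psi(0,0)=0$. A node of length $i$ adds $\pi_iV$ to the score, where $\pi_i\ge0$ and $\sum_i\pi_i\le1$. While $|G|$ is of order $\sqrt N$, the value $V$ is of order $G$, as in a Perceptron. Beyond that point it grows rapidly, so a node with strong evidence overcomes its small prior weight. Unless we say otherwise,

$$a=\frac14,\qquad \pi_i=\frac1{\log_2(i+1)}-\frac1{\log_2(i+2)}\;\ge\;\frac1{(i+1)\log_2^2(i+2)} .$$

The pseudocode is given in Fig. 1. Nodes with $N=0$ contribute nothing and are not stored.

> **initialize:** $\mathbf w=\mathbf 0$, $G\equiv0$, $N\equiv0$
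>
> **for** $t=1,2,\ldots$ **do**
>
> - Receive $\mathbf x_t$ and set $h_t=\mathbf w\cdot\mathbf x_t+\sum_{\mathbf s\in S_t}\pi_{|\mathbf s|}\,V(G(\mathbf s),N(\mathbf s))$
> - Predict $\mathrm{sign}(h_t)$ and receive $y_t$
> - **if** $y_th_t\le0$ **then** update: add $y_t\mathbf x_t$ to $\mathbf w$, and for each $\mathbf s\in S_t$ add $y_t$ to $G(\mathbf s)$ and $1$ to $N(\mathbf s)$

Figure 1: The online algorithm for PSTs of unknown decay.

The analysis follows the potential $\Phi=\frac12\|\mathbf w\|^2+\sum_{\mathbf s}\pi_{|\mathbf s|}\Psi(G(\mathbf s),N(\mathbf s))$.

**Lemma 1.** *There is a finite $C_a$, with $C_{1/4}\le3$, such that whichever set $U$ of rounds is used for updates, the final potential satisfies $\Phi\le\sum_{t\in U}(y_th_t+C_a+\frac12)$.*

*Proof.* For $y=\pm1$ we have $\Psi(G+y,N+1)=A+yV(G,N)$, where

$$A=(N+1)\exp\Big(\frac{a(G^2+1)}{N+1}\Big)\cosh\Big(\frac{2aG}{N+1}\Big).$$

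We show that $A-\Psi(G,N)\le C_a$. If $N=0$, the difference is $e^a$. Otherwise let $z=G^2/N$ and $\delta=a-a(1-2a)z$. The inequality $\cosh u\le e^{u^2/2}$ gives $A\le(N+1)\exp(az+\delta/(N+1))$. By convexity, $m(e^{\delta/m}-1)$ is nonincreasing in $m$. Since $N+1\ge2$,

$$A-\Psi(G,N)\le e^{az}\big(2e^{\delta/2}-1\big).$$

The right-hand side is negative for large $z$, so it is bounded above on $z\ge0$. For $a=1/4$ it equals $\sqrt e\,(2u-1)u^{-4}$ with $u=e^{\delta/2}$, which is at most $27\sqrt e/16<3$.

Now multiply by $\pi_{|\mathbf s|}$ and sum over $\mathbf s\in S_t$. An update also increases $\frac12\|\mathbf w\|^2$ by at most $y_t\mathbf w\cdot\mathbf x_t+\frac12$. Summing over $t\in U$ proves the lemma. $\square$

Define the complexity of $h^\star=(\mathbf w^\star,\lambda,g^\star)$ to be

$$K(h^\star)=\|\mathbf w^\star\|^2+\sum_{\mathbf s:\,g^\star(\mathbf s)\ne0}\kappa(\mathbf s)\,g^\star(\mathbf s)^2,\qquad \kappa(\mathbf s)=\max\Big\{1,\ \ln\frac{\lambda(\mathbf s)}{\pi_{|\mathbf s|}}\Big\}.$$

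**Theorem 1.** *Let $h^\star$ be any hypothesis, with any decay, and let $M$ be the number of updates made by the algorithm in Fig. 1 on streams of length $T$. Then*

$$M\le\Big(\sqrt{18\,K(h^\star)}+\Big(\sum_{t=1}^T(\ell_t^\star)^2\Big)^{1/2}\Big)^2 .$$

*Every prediction mistake causes an update, so the same bound holds for mistakes.*

*Proof.* Assume that $K(h^\star)$ is finite. Let $U$ be the set of update rounds, and let $\mathbf w,G,N$ denote final values. Applying $\ln u\le u$ to $u=\exp(aG^2/N)/r$ shows that for every $r>0$,

$$aG^2\le N\ln r+\Psi(G,N)/r .\tag{2}$$

This also holds when $N=0$. The definition of a decay gives

$$\sum_{\mathbf s}\lambda(\mathbf s)N(\mathbf s)=\sum_{t\in U}\sum_{\mathbf s\in S_t}\lambda(\mathbf s)\le|U| .\tag{3}$$

At each node in the support of $g^\star$, use Eq. (2) with $r=e^{\kappa(\mathbf s)}\ge\lambda(\mathbf s)/\pi_{|\mathbf s|}$. Multiplying by $\lambda/\kappa$ and recalling that $\kappa\ge1$, we obtain $\lambda G^2/(4\kappa)\le\lambda N+\pi_{|\mathbf s|}\Psi$. Since $y_th_t\le0$ on $U$, Lemma 1 gives $\Phi\le7M/2$. Summing over the support,

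$$\|\mathbf w\|^2+\sum_{\mathbf s}\frac{\lambda(\mathbf s)G(\mathbf s)^2}{\kappa(\mathbf s)}\le4M+4\Phi\le18M .$$

By the Cauchy–Schwarz inequality,

$$M-\sum_{t\in U}\ell_t^\star\le\sum_{t\in U}y_th^\star(t)=\mathbf w^\star\cdot\mathbf w+\sum_{\mathbf s}\sqrt{\lambda(\mathbf s)}\,g^\star(\mathbf s)G(\mathbf s)\le\sqrt{18\,K(h^\star)\,M}.$$

Finally, bound $\sum_{t\in U}\ell^\star_t$ by $(M\sum_t(\ell_t^\star)^2)^{1/2}$ and divide by $\sqrt M$. $\square$

For the decay of [7] the ratio $\lambda(\mathbf s)/\pi_{|\mathbf s|}$ is bounded, so the mistake bound of that paper is retained up to a constant. A monotone decay has $\lambda(\mathbf s)\le1/|\mathbf s|$, so $\kappa(\mathbf s)\le\ln2+2\ln\log_2(|\mathbf s|+2)$. An arbitrary decay has $\kappa(\mathbf s)\le\ln(|\mathbf s|+1)+2\ln\log_2(|\mathbf s|+2)$.

The algorithm can be made self-bounded by restarts. In epoch $j=0,1,\ldots$ we run a fresh copy with $\pi_i$ set to zero for $i>2^j$, storing no deeper nodes. The epoch ends after $2^j$ updates.

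**Theorem 2.** *Let $h^\star$ have depth at most $D$, where $D\ge1$. Let $M^\star$ be the larger of $D$ and the bound in Thm. 1. The self-bounded algorithm makes at most $3M^\star$ mistakes. Its tree has depth at most $2M^\star$ and at most $4(M^\star)^2$ nodes.*

*Proof.* Let $J$ be the least integer with $2^J>M^\star$, so that $2^J\le2M^\star$. The proof of Thm. 1 applies to a copy started on any round. Hence epoch $J$, if reached, has at most $M^\star$ updates and does not end. The earlier epochs have fewer than $2^J$ updates in total. Each update adds at most $2^J$ nodes. $\square$

For example, suppose a context tree with $k$ leaves predicts the stream perfectly once its contexts are available. Then $M^\star=O(k\log k)$, whatever its shape, whereas its complexity under the decay of [7] can be exponential in $k$. The logarithmic depth bound of [7] is not possible here, since without demotion a deep competitor need not have a shallow approximation.

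## 3 Optimality of the Logarithmic Price

We first show that the factors $\log D$ and $\log\log D$ are necessary even when the competitor has no loss. The adversary runs several copies of the standard binary search over thresholds [14].

**Theorem 3.** *Fix $k=2^j$ with $j\ge1$, and let $D\to\infty$. Every deterministic algorithm can be forced to make $(1-o(1))\,k\log_2D$ mistakes on streams for which a hypothesis of depth at most $D$, with $\|\mathbf w^\star\|=3$ and $\|g^\star\|^2=4k$, has zero loss. With a monotone decay and $\|g^\star\|^2=16k$, it can be forced to make $(1-o(1))\,k\log_2\log_2D$ mistakes.*

*Proof.* Inputs are scalars and $w^\star=3$. The tree part $f$ of the competitor's score will always lie in $[0,2]$. A round with $x_t=y_t$ then costs the competitor nothing, so the adversary can write any context it likes. It then makes a *query*, a round with $x_t=-1/3$, on which the competitor's score is $f-1$.

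For each $\mathbf r\in\mathcal Y^j$, the competitor has a threshold $\theta_{\mathbf r}\in\{1,\ldots,D-j\}$. It puts $\lambda=1$ and $g^\star=2$ on the node $(+)^{\theta_{\mathbf r}}\mathbf r$, and zero elsewhere. A query after the context $-(+)^i\mathbf r$ has score $+1$ if $i\ge\theta_{\mathbf r}$ and $-1$ otherwise. The adversary repeatedly bisects the remaining values of $\theta_{\mathbf r}$ and contradicts the learner. This forces $\lfloor\log_2(D-j)\rfloor$ mistakes for each $\mathbf r$.

In the monotone case the unknown is an integer $m=m_{\mathbf r}$ with $2j\le2^m\le D$. Put $\lambda=1/(2j)$ on all nodes of length at most $j$, and $\lambda=2^{-m-1}$ on the nodes $(+)^i\mathbf r$ of length in $(j,2^m]$. This is a monotone decay. On those nodes $(+)^i\mathbf r$ whose length lies in $(2^{m-1},2^m]$, set $\sqrt\lambda\,g^\star=2^{2-m}$. Together they contribute $16$ to $\|g^\star\|^2$. After the context $-(+)^{2^i-j}\mathbf r$ we have $f=2$ if $i\ge m$ and $f=0$ otherwise. The same search now runs over $\log_2D-O(\log 2j)$ values of $m$. $\square$

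In the regret formulation we can find the exact constant, and no input stream is needed. Let $R(T,D)$ be the minimax regret in cumulative hinge loss over $T$ rounds, when $\mathbf x_t=\mathbf 0$ and the competitors are all hypotheses of depth at most $D$ with $\|g^\star\|\le1$. If the decay were known, gradient descent would guarantee regret $\sqrt T$.

**Theorem 4.** *Both the lower and the upper limit, as $T\to\infty$, of $R(T,D)/\sqrt{2T\ln D}$ tend to $1$ as $D\to\infty$.*

*Proof.* For the upper bound, fix $a<1/2$, let $\pi_i=1/D$ for $i\le D$, and let $\eta=T^{-1/2}$. Output the score $\eta h_t$, and update whenever $\eta y_th_t<1$. Eq. (2) with $r=D$, together with Eq. (3), gives $a\sum_{|\mathbf s|\le D}\lambda G^2\le T\ln D+\Phi$. By Lemma 1, the regret is at most

$$\sum_{t\in U}y_t\big(h^\star(t)-\eta h_t\big)\le\sqrt{\frac{T\ln D}a}+\sqrt{\frac\Phi a}-\eta\Phi+\eta\Big(C_a+\frac12\Big)T .$$

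Since $\sqrt{\Phi/a}-\eta\Phi\le1/(4a\eta)$, this is $\sqrt{(T\ln D)/a}+O_a(\sqrt T)$. Let $D\to\infty$ and then $a\to1/2$.

For the lower bound, let the $y_t$ be independent fair signs. Every learner has expected cumulative loss at least $T$. Let $G(\mathbf s)=\sum_{t:\,\mathbf s\in S_t}y_t$. For an antichain $A$ of nodes of length at most $D$, let $G_A$ be the restriction of $G$ to $A$. The hypothesis with $\lambda=\mathbf 1_A$ and $g^\star=G_A/\|G_A\|$ has scores in $[-1,1]$ and loss $T-\|G_A\|$. Hence $R(T,D)\ge\mathbb E\max_A\|G_A\|$.

By the martingale central limit theorem, the variables $G(\mathbf s)/\sqrt T$ with $|\mathbf s|=D$ converge jointly to independent centered Gaussians of variance $2^{-D}$. The value at a shorter node is the sum over its descendants of length $D$, apart from the first $D$ rounds. Let $Z(\mathbf s)$ be the limit of $2^{|\mathbf s|/2}G(\mathbf s)/\sqrt T$. Along any branch, these limits form a stationary standard Gaussian sequence with correlation $2^{-i/2}$ at lag $i$.

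Berman [2] proved that for a stationary standard Gaussian sequence with correlations $o(1/\log i)$, the maximum of $D$ terms divided by $\sqrt{2\ln D}$ tends to $1$ in probability. Fix $0<\gamma<1$, and let $A$ contain the first node on each branch, if any, with $Z^2\ge2\gamma\ln D$. The fraction $F$ of branches that meet $A$ satisfies $\mathbb EF\to1$. Moreover,

$$\sum_{\mathbf s\in A}2^{-|\mathbf s|}Z(\mathbf s)^2\ge2\gamma F\ln D .$$

The function $\max_A\|G_A\|$ is continuous and nonnegative, so $\liminf_TR(T,D)/\sqrt T\ge\sqrt{2\gamma\ln D}\;\mathbb EF$. Let $D\to\infty$ and then $\gamma\to1$. $\square$

## 4 Learning PSTs with a Fixed Kernel

A fixed decay is a particular kernel on contexts, so one might hope to match Thm. 1 with a better kernel. We now show that this is impossible.

In this section the learner is shown a context $\mathbf c\in\mathcal Y^D$ on each round and predicts its label, as when predicting the next symbol of many separate strings. Thm. 1 holds unchanged, since its proof uses only that $S_t$ consists of the suffixes of one string.

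Let $\phi$ map $\mathcal Y^D$ into the unit ball of a Hilbert space. A collection of labeled contexts $(\mathbf c,y)$ is *$B$-separable* if there are $\mathbf u$ and $b\in\mathbb R$, with $\|\mathbf u\|\le B$, such that $y(\langle\mathbf u,\phi(\mathbf c)\rangle+b)\ge1$ for all of them. For $|\mathbf s|<D$, the *stump* at $\mathbf s$ gives the label $+1$ to the contexts ending in $+\mathbf s$ and the label $-1$ to those ending in $-\mathbf s$. Other contexts do not occur. Under its own decay a stump has $\|g\|^2=2$, so our algorithm learns it with $O(\log D)$ mistakes.

The first step is a variance argument, similar in spirit to the discrepancy bounds for the greater-than function [17, 3].

**Lemma 2.** *Suppose that every stump is $B$-separable. If $X\subseteq\mathcal Y^D$ is nonempty and $\phi(X)$ lies in a ball of radius $r$, then $\log_2|X|\le Br\sqrt D$.*

*Proof.* Draw $\mathbf c$ uniformly from $X$ and reveal its symbols from the most recent backwards. Let $\phi_i$ be the conditional mean of $\phi(\mathbf c)$ after $i$ symbols, and let $\mathbf d_i=\phi_i-\phi_{i-1}$. These martingale differences are orthogonal, so $\sum_i\mathbb E\|\mathbf d_i\|^2\le r^2$.

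Let $p_i$ be the conditional probability that the $i$th revealed symbol is $+$. If $0<p_i<1$, a stump separates the two possible values of $\phi_i$, so they are at least $2/B$ apart. Thus $\mathbb E\|\mathbf d_i\|^2\ge\mathbb E[4p_i(1-p_i)]/B^2$. The binary entropy satisfies $H(p)\le\sqrt{4p(1-p)}$. By the chain rule and Cauchy–Schwarz,

$$\log_2|X|=\sum_i\mathbb EH(p_i)\le\Big(D\sum_i\mathbb E[4p_i(1-p_i)]\Big)^{1/2}\le Br\sqrt D .\qquad\square$$

**Theorem 5.** *For every $\phi$, some stump is not $B$-separable unless $B^2\ge D$. Moreover, some context tree with $D+1$ leaves is not $B$-separable unless $B^2\ge\lfloor D/2\rfloor^2$.*

*Proof.* The first claim is Lemma 2 with $X=\mathcal Y^D$ and $r=1$. For the second, keep the notation of that proof with $X=\mathcal Y^D$. The vector

$$\mathbf z=\sum_{i<D,\ i\text{ odd}}(2\mathbf d_i-\mathbf d_{i+1})$$

satisfies $\mathbb E\|\mathbf z\|^2\le4$, so we may fix $\mathbf c$ with $\|\mathbf z\|\le2$. Let $\mathbf e_i$ be the suffix of $\mathbf c$ of length $i$ with its oldest symbol flipped. Take the tree with leaves $\mathbf e_1,\ldots,\mathbf e_D,\mathbf c$, and give $\mathbf e_i$ the label $(-1)^i$.

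The mean of $\phi$ over contexts ending in $\mathbf e_i$ is $\psi_i=\phi_{i-1}-\mathbf d_i$, so $\psi_{i+1}-\psi_i=2\mathbf d_i-\mathbf d_{i+1}$. A separator has $\langle\mathbf u,\psi_{i+1}-\psi_i\rangle\ge2$ for odd $i<D$. Therefore $2\lfloor D/2\rfloor\le\langle\mathbf u,\mathbf z\rangle\le2B$. $\square$

Every kernel therefore has price $\Omega(D)$, and the uniform decay $\lambda=1/D$ has price at most $D$.

A small margin alone does not force many mistakes. If the embedding has low dimension, or low effective dimension, second-order [4] and cutting-plane learners guarantee far fewer than $B^2$ mistakes. This loophole is real here, because all stumps become separable when the contexts are placed on a line in lexicographic order, most recent symbol first. To close it we prove a general fact about finite point sets. Separability of labeled points is defined as above, with $\phi$ the identity.

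**Theorem 6.** *There is an absolute constant $C$ with the following property. Let $P$ be a finite subset of a Hilbert space, and let $M\ge1$ be an integer. Suppose that some deterministic algorithm makes at most $M$ mistakes on every $1$-separable sequence of labeled points from $P$. Then some ball of radius $C\sqrt M$ contains at least $2^{-CM}|P|$ points of $P$.*

*Proof.* We first reduce the dimension and the diameter of $P$. We then probe a random separator until no point is left undecided, and show that this confines many points to a small ellipsoid. All implied constants are absolute.

*Reducing the dimension.* We claim that $P$ lies within distance $\sqrt{8M}$ of an affine subspace of dimension at most $2M$. This is trivial unless $P$ has $2M+2$ affinely independent points. In that case choose $2M+2$ points of $P$ spanning a simplex of maximal volume, and let $\delta$ be its smallest height. By maximality, every point of $P$ is within $\delta$ of the affine hull of the corresponding facet.

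The barycentric coordinates $f_i$ of the simplex are affine functions whose gradients have norm at most $1/\delta$. For random signs $y_i$, the gradient of $\sum_iy_if_i$ has expected squared norm at most $(2M+2)/\delta^2$. If $\delta^2\ge4M+4$, then at least half of the labelings of the vertices are $1$-separable. But a labeling, presented in a fixed order, is determined by the rounds on which the algorithm errs. So at most $\sum_{i\le M}\binom{2M+2}i<2^{2M+1}$ labelings are $1$-separable. This proves the claim.

Project $P$ onto the subspace and regard the image as a multiset $Q$ in $\mathbb R^d$, where $d=2M$. A sequence that is $1$-separable after projection was $1$-separable before it.

*Reducing the diameter.* Fix a unit vector $\mathbf u\in\mathbb R^d$. The values $\langle\mathbf u,\mathbf q\rangle$, $\mathbf q\in Q$, cannot include $2^{M+1}-1$ numbers at mutual distance at least $2$, since binary search would then force $M+1$ mistakes. They are therefore covered by $2^{M+1}$ intervals of length $2$. For independent uniform $\mathbf q,\mathbf q'\in Q$, it follows that

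$$\Pr\big[\,|\langle\mathbf u,\mathbf q-\mathbf q'\rangle|\le2\,\big]\ge2^{-M-1}.$$

Now average over $\mathbf u$ on the sphere. A fixed pair at distance more than $\rho$ satisfies the event with probability $O(\sqrt d/\rho)$. So for some $1\le\rho\le2^{O(M)}$, a ball of radius $\rho$ contains at least a fraction $2^{-M-2}$ of $Q$. Discard the other points and move the center of this ball to the origin. The translation is absorbed by the bias $b$.

*Probing a random separator.* Let $\varepsilon\in(0,1)$ be a small constant and $L\ge d$ an integer, both chosen below. Draw $\mathbf u\sim\mathcal N(0,\Sigma_0)$ with $\Sigma_0=I/(8L)$. We make noisy linear observations of $\mathbf u$, so after $j$ of them its conditional law is a Gaussian $\mathcal N(\mu_j,\Sigma_j)$. Put

$$m_j(\mathbf q)=\langle\mu_j,\mathbf q\rangle,\qquad\sigma_j(\mathbf q)^2=\mathbf q^\top\Sigma_j\mathbf q .$$

Call $\mathbf q\in Q$ *open* if $\sigma_j(\mathbf q)\ge1/\varepsilon$ and $|m_j(\mathbf q)|\le\sigma_j(\mathbf q)$. At step $j$ we take the first open point $\mathbf q_j$ in a fixed order, write $\sigma=\sigma_{j-1}(\mathbf q_j)$, and observe

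$$O_j=\langle\mathbf u,\mathbf q_j\rangle+\varepsilon\sigma\xi_j ,$$

where the $\xi_j$ are independent standard Gaussians. We stop when no point is open or $L$ steps have been made. Since $\Sigma_j^{-1}=\Sigma_{j-1}^{-1}+\mathbf q_j\mathbf q_j^\top/(\varepsilon\sigma)^2$,

$$\frac{\Sigma_{j-1}}{1+\varepsilon^{-2}}\preceq\Sigma_j\preceq\Sigma_{j-1},\qquad\det\Sigma_j=\frac{\det\Sigma_{j-1}}{1+\varepsilon^{-2}} .\tag{4}$$

*The process is rarely long.* Fix a constant $\beta\in(0,1/4)$ so small that $2^{2H(2\beta)}\,0.85^{1-3\beta}\le0.9$. Then fix $\varepsilon$ so that $(2\sqrt\varepsilon)^\beta\le1/4$. We claim that if $L\ge M/\beta$, then

$$\Pr[L\text{ steps are made}]\le4\cdot0.9^L .\tag{5}$$

Let $y_j=\mathrm{sign}(O_j)$. Because $\mathbf q_j$ is open, each value of $y_j$ has probability at most $0.85$ given the earlier observations.

Call step $j$ *bad* if $y_j\langle\mathbf u,\mathbf q_j\rangle<1$. As $\varepsilon\sigma\ge1$, a bad step has $|O_j|<\varepsilon\sigma(1+|\xi_j|)$. Hence either $|\xi_j|>\varepsilon^{-1/2}$ or $|O_j|\le2\sqrt\varepsilon\,\sigma$. Events of the first kind are independent, each with probability at most $\varepsilon$. An event of the second kind has probability at most $2\sqrt\varepsilon$ given the earlier observations. For each kind, the probability of more than $\beta L$ occurrences is thus at most $2^L(2\sqrt\varepsilon)^{\beta L}\le2^{-L}$. Also, by Markov's inequality for $\exp(2L\|\mathbf u\|^2)$,

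$$\Pr[\|\mathbf u\|>1]\le2^{d/2}e^{-2L}\le2^{-L}.$$

Outside these three events, the set $I$ of bad steps has size at most $2\beta L$, and the remaining pairs $(\mathbf q_j,y_j)$ are $1$-separable. When these pairs are fed to the algorithm, it errs on a set $J$ of at most $M\le\beta L$ steps.

Now fix $I$ and $J$ in advance, and feed the algorithm the steps outside $I$. Each prediction is determined by the earlier observations. So the probability that $L$ steps are made and all predictions outside $I\cup J$ are correct is at most $0.85^{(1-3\beta)L}$. There are at most $2^{2H(2\beta)L}$ choices of $(I,J)$, and a union bound gives Eq. (5).

Since $\rho\le2^{O(M)}$, we can now choose $L=O(M)$ with $L\ge\max\{d,M/\beta\}$ and $4\cdot0.9^L\le\rho^{-3}/16$.

*Every point has a chance of being pinned down.* Call $\mathbf q$ *pinned* if its final value of $\sigma_j(\mathbf q)$ is less than $1/\varepsilon$. We claim that each $\mathbf q\in Q$ is pinned with probability at least $\rho^{-3}/16$. We may assume that $\sigma_0(\mathbf q)\ge1/\varepsilon$.

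The conditional density of $\langle\mathbf u,\mathbf q\rangle$ at any fixed argument is a martingale in $j$. So is its second derivative at zero. Differentiation under the expectation is valid because Eq. (4) keeps $\sigma_j(\mathbf q)$ bounded away from zero for $j\le L$. Omitting the argument $\mathbf q$, we conclude that

$$W_j=\frac{\sigma_j^2-m_j^2}{\sigma_j^5}\exp\Big(-\frac{m_j^2}{2\sigma_j^2}\Big)$$

is a martingale, with $W_0=\sigma_0^{-3}\ge\rho^{-3}$.

Let $\tau$ be the first time at which $\sigma_j<1/\varepsilon$ or the process stops. By Eq. (4), $\sigma_\tau\ge1/2$, and hence $W_\tau\le8$. If $\mathbf q$ is not pinned and fewer than $L$ steps are made, then $\mathbf q$ is not open at the end. This means that $|m_\tau|>\sigma_\tau$, so $W_\tau<0$. Optional stopping gives

$$\rho^{-3}\le\mathbb EW_\tau\le8\big(\Pr[\mathbf q\text{ is pinned}]+\rho^{-3}/16\big),$$

which proves the claim.

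*Covering the pinned points.* For some outcome, at least a fraction $\rho^{-3}/16$ of $Q$ is pinned. Let $\Sigma$ be the final covariance for this outcome. The pinned points lie in the ellipsoid $E=\{\mathbf q:\mathbf q^\top\Sigma\mathbf q\le\varepsilon^{-2}\}$. By Eq. (4), $E$ contains the centered ball of radius $r=\sqrt{8L}/\varepsilon=O(\sqrt M)$, and its volume is at most $(1+\varepsilon^{-2})^{L/2}$ times the volume of that ball.

Take a maximal subset of $E$ whose mutual distances exceed $2r$. The balls of radius $r$ around its points are disjoint and lie in $2E$. The subset therefore has at most $2^d(1+\varepsilon^{-2})^{L/2}=2^{O(M)}$ points, and the balls of radius $2r$ around them cover $E$. One of these balls contains the projections of a fraction $2^{-O(M)}$ of $P$. Increasing its radius by $\sqrt{8M}$ captures the points themselves. $\square$

**Theorem 7.** *There is an absolute constant $c>0$ such that the following holds for every $D$, $\phi$ and $B$. If every stump is $B$-separable, then every deterministic online algorithm makes at least $cD$ mistakes on some $B$-separable sequence.*

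*Proof.* Suppose that an algorithm makes at most $M$ mistakes on all such sequences. A single context can take either label, so $M\ge1$. Any two contexts are separated by a stump, so $P=B\phi(\mathcal Y^D)$ has $2^D$ points. By Thm. 6, the images under $\phi$ of at least $2^{D-CM}$ contexts lie in a ball of radius $C\sqrt M/B$. Lemma 2 gives $D-CM\le C\sqrt{MD}$, and hence $M\ge cD$. $\square$

The bound is tight, since the Perceptron with the uniform decay and a constant feature guarantees $O(D)$ mistakes. Note that Thm. 7 limits what can be guaranteed from separability in a feature space. An algorithm may do better on stumps by giving up on other separable sequences, and the algorithm in Fig. 1 does so. Stumps can be learned with $O(\log D)$ mistakes, yet every class of large-margin affine separators that contains them requires $\Omega(D)$.
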